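# Certification Without Multiplier Bounds for Parametric Convex Programs with Strongly Convex Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a strongly convex quadratic over the intersection of an arbitrary closed convex set with an affine set whose right hand side is a parameter. Iteration bounds for dual gradient methods are usually derived from the Lagrange multipliers. We show that a modulus of continuity of the primal solution, as a function of the parameter, is enough. Given such a modulus and exact projections, a dual method with precomputed coefficients can be certified even where no multiplier exists. For Hölder exponent $1/(1+p)$ and normalized constant $\kappa$, it reaches relative accuracy $\varepsilon$ with $O(\kappa\varepsilon^{-p}\ln(1/\varepsilon))$ projections if $p>0$, and with $O(\kappa\ln^2(1/\varepsilon))$ projections if $p=0$. We also prove converse results for deterministic methods that access the set only through projections, in unrestricted dimension and for small $\varepsilon$. The first bound is optimal up to a factor depending on $p$. For $\kappa\ge8$, the second is optimal up to a factor $O(\ln\kappa)$, so no linear rate can be certified in this model.

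**Keywords** Certification · Lagrange Relaxation · Parametric Sensitivity · Oracle Complexity

## 1 Introduction

**Motivation** An embedded solver must commit to an iteration count before it sees its data. For dual first order methods, this count is normally obtained from the size of the Lagrange multipliers or from the growth of the dual function around them. Both are hard to control over a set of parameters, since multipliers can jump, become unbounded or cease to exist.

The primal solution is often much better behaved. In model predictive control with polyhedral constraints, for instance, it is Lipschitz on the whole feasible parameter set, however degenerate the constraints are. This paper asks how many iterations are needed if all that is known is how sensitive the primal solution is to the parameter.

**Problem Setup and Previous Work** We study the parametric program

$$f^*(b)\triangleq\min\ f(x)=\tfrac12x^THx+g^Tx\qquad\text{s.t. } Ax=b,\ \ x\in\mathbb X, \tag{1}$$

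where $H\succ0$, $A\in\mathbb R^{m\times n}$ is nonzero and $\mathbb X$ is nonempty, closed and convex. The minimizer is denoted by $x^*(b)$.

Richter et al (2013) posed the problem of certifying a dual method for (1) over a compact set of parameters. Their bound for the fast gradient method is proportional to $\Delta_d$, the worst case distance from the initial iterate to the set of multipliers. They identified the estimation of $\Delta_d$ as the main source of conservatism and left its computation open in general.

**Contribution and Outline** We remove the multipliers from the certification problem. Suppose that changing $b$ by less than $\delta_j$ changes $x^*(b)$ by less than $\varepsilon_j$, where $\varepsilon_j$ halves as $j$ increases. We prove that the $j$-th halving of the error then costs $O(j\,\varepsilon_j/\delta_j)$ iterations, in normalized units (Theorem 1). The hypothesis is local, concerns only the given objective, and requires no structure of $\mathbb X$.

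We then show that this is essentially the true complexity for deterministic projection methods in unrestricted dimension (Theorem 2). For every Hölder exponent, the dependence on the accuracy is optimal, logarithms included. In the Lipschitz case, with a normalized constant of at least 8, the best certifiable error after $k$ projections is $\exp(-\Theta(\sqrt k))$ as $k\to\infty$.

Section 2 reviews background and related work, and Section 3 fixes definitions. Section 4 states both theorems. The method is analyzed in Section 4.1, compared with earlier certificates in Section 4.2, and matched by converse results in Section 4.3. Section 5 discusses what remains open.

## 2 Review and Related Work

**Lagrange Relaxation** Let $\|x\|_H^2=x^THx$, $c=-H^{-1}g$ and $L=\|AH^{-1/2}\|^2$. Then

$$f(x)=f(c)+\tfrac12\|x-c\|_H^2,\qquad \|Ax\|\le\sqrt L\,\|x\|_H .$$

Let $\Pi$ be the projection onto $\mathbb X$ in the norm $\|\cdot\|_H$. The dual function is

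$$d(\lambda;b)\triangleq\min_{x\in\mathbb X}f(x)+\lambda^T(Ax-b),$$

and the minimum is attained at $x(\lambda)=\Pi(c-H^{-1}A^T\lambda)$. The function $d$ is concave, and its gradient $Ax(\lambda)-b$ is $L$-Lipschitz (Richter et al 2013, Theorems 1 and 7). We use three further standard facts.

**Lemma 1** *Let $b\in A\mathbb X$ and $\lambda\in\mathbb R^m$. Then*

*(i) $\sup_\mu d(\mu;b)=f^*(b)$,*

*(ii) $x(\lambda)=x^*(Ax(\lambda))$,*

*(iii) $\frac12\|x(\lambda)-x^*(b)\|_H^2\le f^*(b)-d(\lambda;b)$.*

*Proof* The sublevel sets of the convex function $f^*$ are linear images of compact sets. Hence $f^*$ is closed and equals its biconjugate, which is (i). Statement (ii), due to Everett (1963), holds because the multiplier term is constant on $\{x\mid Ax=Ax(\lambda)\}$. Statement (iii) follows from strong convexity of the Lagrangian. □

**Fast Gradient Method** Richter et al (2013, Theorem 2) certify dual suboptimality $\eta$ after $\max\{\lceil2\Delta_d\sqrt{L/\eta}-2\rceil,0\}$ iterations. By Lemma 1(iii), the resulting count is inversely proportional to the primal accuracy.

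**Related Work** The certificate of Patrinos and Bemporad (2014) also rests on multiplier bounds. Faster rates are known under error bounds that control the distance to the dual or primal-dual solution set (Luo and Tseng 1993; Necoara et al 2019; Roulet and d'Aspremont 2020; Applegate et al 2023). Such error bounds deteriorate near degenerate parameters, as Kang and Yang (2026) show for splitting methods in conic programming.

The closest result is that of Cole et al (2023). For linear programs with box constraints, they obtain an iteration bound that is cubic in the logarithm of the accuracy and polynomial in the dimensions and in a circuit imbalance of $A$. Their method fixes variables, using proximity estimates that hold for all costs and right hand sides. Neither tool is available here.

Our method borrows three ideas. A decreasing smoothing weight, analyzed through a running primal average, is used by Nesterov (2005) and Tran-Dinh et al (2018). Momentum coefficients computed backwards from the last iteration are used by Kim and Fessler (2021) and Lee et al (2021) to make gradients small. The geometric decrease of the weight resembles cost scaling (Goldberg and Tarjan 1990).

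Our converse results use the rotation and Chebyshev arguments of Nemirovsky (1992) and the classical Blaschke product technique for rational approximation (Walsh 1969). The rate $\exp(-\Theta(\sqrt k))$ is familiar in that subject from Newman (1964).

## 3 Definitions and Assumptions

**Definition 1 (Parameter Sets and Scale)** *The admissible parameters are $\mathbb B=A\mathbb X$, and the certified parameters form a subset $\mathbb B_c\subseteq\mathbb B$. The scale $R>0$ is a given number with $\|x^*(b)-c\|_H\le R$ for all $b\in\mathbb B_c$.*

**Definition 2 (Primal $\varepsilon$-Solution)** *A point $x$ is a primal $\varepsilon$-solution if $\|x-x^*(b)\|_H\le\varepsilon R$.*

**Definition 3 (Sensitivity Bound)** *A number $\kappa\ge1$ is a sensitivity bound at level $\varepsilon$ if, for all $b\in\mathbb B_c$ and $b'\in\mathbb B$,*

$$\|b'-b\|<\frac{\varepsilon R\sqrt L}{\kappa}\quad\Longrightarrow\quad\|x^*(b')-x^*(b)\|_H<\varepsilon R. \tag{2}$$

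**Definition 4 (Hölder Classes)** *For $\kappa\ge1$ and $p\ge0$, problem (1) belongs to $\mathcal P(\kappa,p)$ if $\kappa\varepsilon^{-p}$ is a sensitivity bound at every level $\varepsilon\in(0,1]$.*

Equivalently,

$$\|x^*(b')-x^*(b)\|_H\le R\,\tau^{1/(1+p)}\qquad\text{whenever}\quad\tau=\frac{\kappa\|b'-b\|}{R\sqrt L}<1 .$$

**Assumption 1** *The projection $\Pi$ can be evaluated exactly.*

**Remark 1** Assumption 1 says that the inner problem of the relaxation can be solved for any linear term. The scale is easy to obtain: $\|x^*(b)-c\|_H^2=2(f^*(b)-f(c))$ is convex in $b$, so on a polytope it is maximal at a vertex.

**Remark 2** Condition (2) is a quantified form of continuity, and some such condition is necessary. Suppose that $\mathbb B_c=\mathbb B$ is compact and that a method whose output is continuous in $b$ can be certified for every $\varepsilon$. Then $x^*$ is a uniform limit of continuous maps, so sensitivity bounds exist at all levels.

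## 4 Obtaining the Iteration Bound

The method is a sequence of *sweeps*, each given by Algorithm 4.1 below. A sweep is a dual gradient method with momentum, applied to (1) with an added term $\frac\rho2\|x-\hat x\|_H^2$ whose weight $\rho$ is driven to zero. Every sweep starts from the zero multiplier. The first sweep uses the anchor $\hat x=c$, and each later sweep uses the primal output of its predecessor. One iteration costs one projection and one product with each of $A$ and $H^{-1}A^T$.

**Theorem 1** *Let $\kappa_j$ be a sensitivity bound at level $2^{-j}$ for $j=1,\dots,J$, and run sweep $j$ with $K=4\kappa_j$. The $J$ sweeps take at most*

$$\sum_{j=1}^J\kappa_j\,(3j+10) \tag{3}$$

*iterations. For every $b\in\mathbb B_c$, they return a multiplier $\mu$ and the point $x=x(\mu)$ such that*

$$\|x-x^*(b)\|_H\le2^{-J}R,\qquad\|Ax-b\|\le\frac{2^{-J}R\sqrt L}{\kappa_J},\qquad f^*(b)-d(\mu;b)\le21\cdot2^{-J}R^2 .$$

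To assess (3), consider deterministic methods that know $H,g,A,b,R,\kappa,p$ and $\varepsilon$, but access $\mathbb X$ only by evaluating $\Pi$ at points of their choice. All other computation is free. Let $i^*(\varepsilon;\kappa,p)$ be the smallest number of evaluations with which such a method finds a primal $\varepsilon$-solution of every problem in $\mathcal P(\kappa,p)$, in every dimension.

**Theorem 2** *(a) For every $p>0$ there are $C_1,C_2,\varepsilon_0>0$, depending only on $p$, such that for all $\kappa\ge1$ and $\varepsilon\le\varepsilon_0$*

$$C_1\,\kappa\,\varepsilon^{-p}\ln\frac1\varepsilon\ \le\ i^*(\varepsilon;\kappa,p)\ \le\ C_2\,\kappa\,\varepsilon^{-p}\ln\frac1\varepsilon .$$

*(b) There are absolute constants $C_1,C_2>0$ such that for all $\kappa\ge8$ and $\varepsilon\le\kappa^{-12}$*

$$C_1\,\frac{\kappa}{\ln\kappa}\,\ln^2\frac1\varepsilon\ \le\ i^*(\varepsilon;\kappa,0)\ \le\ C_2\,\kappa\ln^2\frac1\varepsilon .$$

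The right hand inequalities follow from Theorem 1 with $\kappa_j=\kappa2^{pj}$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Indeed, (3) is then at most $\frac32\kappa J(J+8)$ for $p=0$, and at most $\kappa(3J+10)2^{pJ}/(1-2^{-p})$ for $p>0$. The left hand inequalities are proved in Section 4.3.

### 4.1 Analysis of a Sweep

Given $K\ge4$ and $j\ge1$, define $s_0=0$ and

$$\sqrt{s_{l+1}}=\frac{\sqrt{1+s_l}}{2K}+\sqrt{s_l+\frac{1+s_l}{4K^2}} .$$

Let $N$ be the first index with $s_N\ge2^j$. Put $\rho_i=s_{N-i}$ for $0\le i\le N$, and $\alpha_i=1-\rho_i/\rho_{i-1}$ for $1\le i\le N$. These numbers can be computed offline.

---

**Algorithm 4.1** Sweep $j$

**Require:** $K\ge4$, anchor $\hat x$, initial multiplier $\mu_0=0$, and $v_0=0$

1. **for** $i=0\to N$ **do**
2. $\quad$ **if** $i\ge1$ **then** $\mu_i=\lambda_{i-1}+\frac{1+\rho_i}{L}\cdot\frac{1-\alpha_i}{\alpha_i}\,v_{i-1}$
3. $\quad x_i=\Pi\big((c+\rho_i\hat x-H^{-1}A^T\mu_i)/(1+\rho_i)\big)$, $\ r_i=Ax_i-b$
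4. $\quad\lambda_i=\mu_i+\frac{1+\rho_i}{L}\,r_i$
5. $\quad$ **if** $i\ge1$ **then** $v_i=(1-\alpha_i)v_{i-1}+\alpha_ir_i$
6. **end for**
7. **return** $x_N$, $\mu_N$

---

Since $\rho_N=0$ and $\alpha_N=1$, we have $x_N=x(\mu_N)$, $v_N=r_N$ and $\mu_N=\lambda_{N-1}$.

**Lemma 2** *The weights satisfy $K^2\alpha_i^2\rho_{i-1}=1+\rho_i$ and $2^j\le\rho_0\le2^{j+1}$. Moreover, $N+1\le K(0.7j+2.3)$.*

*Proof* The recursion is equivalent to $K(s_{l+1}-s_l)=\sqrt{s_{l+1}(1+s_l)}$ with $s_{l+1}>s_l$, which gives the identity. Since $s_{N-1}<2^j$,

$$\sqrt{s_N}\le\sqrt{s_{N-1}}+\sqrt{1+s_{N-1}}/K\le2^{j/2}\big(1+\sqrt{1.5}/4\big)<2^{(j+1)/2}.$$

Define $\omega$ by $\sinh\omega=1/(2K)$. If $\sqrt{s_l}=\sinh a$, then

$$\sqrt{s_{l+1}}\ge\cosh a\sinh\omega+\sinh a\cosh\omega=\sinh(a+\omega).$$

Hence $N\le1+\operatorname{arsinh}(2^{j/2})/\omega$. The last claim follows from $1/\omega\le\sqrt{4K^2+1}\le2.016K$, from $\operatorname{arsinh}(2^{j/2})\le\frac j2\ln2+\ln(1+\sqrt2)$ and from $2\le K/2$. □

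Fix $b\in\mathbb B_c$ and abbreviate $x^*=x^*(b)$, $f^*=f^*(b)$, $d(\lambda)=d(\lambda;b)$ and $r(x)=Ax-b$. Since $A^TA\preceq LH$, the functions

$$\tilde f(x)=f(x)-\frac{\|r(x)\|^2}{2L},\qquad h(x)=\frac{\|x-\hat x\|_H^2}{2}-\frac{\|r(x)\|^2}{2L},\qquad\mathcal L_i(x)=\tilde f(x)+\lambda_i^Tr(x)$$

are convex. By line 3, $x_i$ minimizes $f+\mu_i^Tr+\frac{\rho_i}2\|\cdot-\hat x\|_H^2$ over $\mathbb X$. By line 4, this function has the same gradient at $x_i$ as $\mathcal L_i+\rho_ih$. Therefore

$$x_i\ \text{ minimizes }\ \mathcal L_i+\rho_ih\ \text{ over }\mathbb X. \tag{4}$$

Lines 2, 4 and 5 and Lemma 2 give

$$\lambda_i-\lambda_{i-1}=\frac{1+\rho_i}{L\alpha_i}\,v_i=\frac{K^2}L\rho_{i-1}\alpha_i\,v_i=\frac{K^2}L(\rho_{i-1}-\rho_i)\,v_i. \tag{5}$$

For the analysis, let $z_0=x^*$ and $z_i=(1-\alpha_i)z_{i-1}+\alpha_ix_i$. Then $z_i\in\mathbb X$ and $r(z_i)=v_i$. Define

$$E_i=\frac{\mathcal L_i(z_i)-\mathcal L_i(x_i)}{\rho_i}-h(x_i)+\frac{K^2}{2L}\|v_i\|^2 ,$$

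where the first term is omitted for $i=N$.

**Lemma 3** *For any anchor and any initial multiplier $\mu_0$, we have $E_N\le\dots\le E_0$ and*

$$E_0\le\frac{f^*-f(x_0)-\mu_0^Tr_0}{\rho_0}-\frac12\|x_0-\hat x\|_H^2. \tag{6}$$

*In particular,*

$$\frac{K^2}L\|r_N\|^2\le\|x_N-\hat x\|_H^2+2E_0. \tag{7}$$

*Proof* For $1\le i\le N$ we have

$$E_i\le\frac{\mathcal L_i(z_{i-1})-\mathcal L_i(x_i)}{\rho_{i-1}}-h(x_i)+\frac{K^2}{2L}\|v_i\|^2 .$$

For $i<N$ this follows from convexity of $\mathcal L_i$ and $(1-\alpha_i)/\rho_i=1/\rho_{i-1}$. For $i=N$ the first term on the right is nonnegative by (4).

Now write $\mathcal L_i=\mathcal L_{i-1}+(\lambda_i-\lambda_{i-1})^Tr$. By (5) and line 5, the second summand contributes

$$\frac{K^2}L\alpha_iv_i^T(v_{i-1}-r_i)=\frac{K^2}Lv_i^T(v_{i-1}-v_i)\le\frac{K^2}{2L}\big(\|v_{i-1}\|^2-\|v_i\|^2\big).$$

Consequently,

$$E_i\le\frac{\mathcal L_{i-1}(z_{i-1})-(\mathcal L_{i-1}+\rho_{i-1}h)(x_i)}{\rho_{i-1}}+\frac{K^2}{2L}\|v_{i-1}\|^2\le E_{i-1},$$

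where the last step is (4) at index $i-1$.

Inequality (6) follows from $\mathcal L_0(z_0)=f^*$ and

$$(\mathcal L_0+\rho_0h)(x_0)=f(x_0)+\mu_0^Tr_0+\frac{\rho_0}2\|x_0-\hat x\|_H^2+\frac{1+\rho_0}{2L}\|r_0\|^2 .$$

Finally, (7) follows from $E_N\le E_0$ and $h(x_N)\le\frac12\|x_N-\hat x\|_H^2$. □

By Lemma 1(ii), the output $x_N$ solves (1) exactly for the parameter $b+r_N$. Inequality (7) bounds this perturbation by the primal displacement, while (2) bounds the displacement by the perturbation. The next lemma combines the two estimates by a continuation argument.

**Lemma 4** *Let $\varepsilon=2^{-j}$, let $K/4$ be a sensitivity bound at level $\varepsilon$, and put $\delta=4\varepsilon R\sqrt L/K$. If $\|\hat x-x^*\|_H\le2\varepsilon R$ and $\mu_0=0$, then*

$$\|x_N-x^*\|_H<\varepsilon R,\qquad\|r_N\|<\delta,\qquad f^*-d(\mu_N)\le21\varepsilon R^2 .$$

*Proof* *Step 1: auxiliary sweeps.* By Lemma 1(i), we can choose $\bar\mu$ with $\gamma=f^*-d(\bar\mu)$ as small as we wish. Let $\gamma<\varepsilon^2R^2/2$ and $\bar x=x(\bar\mu)$, so that $\|\bar x-x^*\|_H\le\sqrt{2\gamma}<\varepsilon R$.

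For $s\in[0,1]$, run the sweep with initial multiplier $s\bar\mu$ and anchor $\hat x_s=(1-s)\hat x+s\bar x$. Call its primal output $y(s)$. The actual sweep is the case $s=0$, and $\|\hat x_s-x^*\|_H\le2\varepsilon R$ for all $s$.

Convexity and $\nabla f(x^*)=H(x^*-c)$ give $f^*-f(x_0)\le R\|x_0-x^*\|_H$. Also, $f^*-f(x_0)-\bar\mu^Tr_0\le\gamma$. With $t=\|x_0-\hat x_s\|_H$ and $\rho_0\ge1/\varepsilon$, inequality (6) yields

$$E_0\le\varepsilon R(2\varepsilon R+t)+s\gamma-\tfrac12t^2\le\tfrac52\varepsilon^2R^2+s\gamma. \tag{8}$$

If $\|y(s)-x^*\|_H\le\varepsilon R$, the right hand side of (7) is less than $(9+5+1)\varepsilon^2R^2$. Using Lemma 1(ii) and (2), we conclude

$$\|y(s)-x^*\|_H\le\varepsilon R\ \Longrightarrow\ \|r(y(s))\|<\delta\ \Longrightarrow\ \|y(s)-x^*\|_H<\varepsilon R. \tag{9}$$

*Step 2: continuation.* A sweep is a finite composition of affine maps and projections. Its output is therefore globally Lipschitz in $(b,\hat x,\mu_0)$, with a constant $C$ that does not depend on $\bar\mu$.

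If $s=1$ and $b$ is replaced by $A\bar x$, the sweep is stationary, with $x_i=\bar x$ and $\mu_i=\bar\mu$ for all $i$. Hence

$$\|y(1)-x^*\|_H\le(1+C\sqrt L)\sqrt{2\gamma},$$

which is less than $\varepsilon R$ if $\gamma$ is small enough. By (9), the continuous function $\|y(s)-x^*\|_H$ never equals $\varepsilon R$. It is thus below $\varepsilon R$ at $s=0$, and (9) gives $\|r_N\|<\delta$.

*Step 3: an approximate multiplier.* Let $z\in\mathbb X$. If $\|r(z)\|<\delta$, then (2), convexity of $\tilde f$ and $\nabla\tilde f(x^*)=\nabla f(x^*)$ give

$$\tilde f(z)\ge\tilde f(x^*(Az))\ge f^*-\varepsilon R^2 .$$

If $\|r(z)\|\ge\delta$, apply this to $x^*+t(z-x^*)$ and let $t\uparrow\delta/\|r(z)\|$. Convexity gives $\tilde f(z)\ge f^*-\varepsilon R^2\|r(z)\|/\delta$. In both cases,

$$\tilde f(z)+\frac{KR}{4\sqrt L}\|r(z)\|\ge f^*-\varepsilon R^2 .$$

Write the norm as a maximum over a ball. Since the ball is compact, the minimax theorem (Rockafellar 1970, Corollary 37.3.2) provides $\bar\lambda$ with

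$$\|\bar\lambda\|\le\frac{KR}{4\sqrt L},\qquad\tilde f(z)+\bar\lambda^Tr(z)\ge f^*-\varepsilon R^2\quad\text{for all }z\in\mathbb X. \tag{10}$$

In particular, $d(\bar\lambda)\ge f^*-\varepsilon R^2$.

*Step 4: the dual value.* Consider the actual sweep and $1\le i<N$. From $E_i\le E_0$, (4) and (8) with $s=0$,

$$\mathcal L_i(z_i)\le(\mathcal L_i+\rho_ih)(x^*)+\rho_iE_0\le f^*+\tfrac92\rho_i\varepsilon^2R^2 .$$

Subtracting (10) at $z=z_i$ gives $(\lambda_i-\bar\lambda)^Tv_i\le(\frac92\rho_i\varepsilon^2+\varepsilon)R^2$. By (5),

$$\|\lambda_i-\bar\lambda\|^2-\|\lambda_{i-1}-\bar\lambda\|^2\le2(\lambda_i-\lambda_{i-1})^T(\lambda_i-\bar\lambda)\le\frac{K^2R^2}L(\rho_{i-1}-\rho_i)(9\rho_i\varepsilon^2+2\varepsilon).$$

Since $\sum_i(\rho_{i-1}-\rho_i)\rho_i\le\rho_0^2/2$ and $\varepsilon\rho_0\le2$, the right hand sides sum to at most $22K^2R^2/L$.

Nonexpansiveness of $\Pi$ gives

$$\sqrt L\|\lambda_0\|\le(1+\rho_0)\|x_0-x^*\|_H\le R+2\rho_0\varepsilon R\le5R,$$

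so $\sqrt L\|\lambda_0-\bar\lambda\|\le\frac32KR$. As $\mu_N=\lambda_{N-1}$, we obtain $\|\mu_N-\bar\lambda\|\le5KR/\sqrt L$. Finally, concavity and $\nabla d(\mu_N)=r_N$ yield

$$d(\mu_N)\ge d(\bar\lambda)-\|r_N\|\,\|\mu_N-\bar\lambda\|\ge f^*-21\varepsilon R^2 .\qquad\square$$

*Proof of Theorem 1* The first anchor satisfies $\|c-x^*\|_H\le R$. Lemma 4 therefore applies to the first sweep and, by induction, to all later ones. Lemma 2 gives the count (3). □

### 4.2 Relation to Multiplier-Based Certificates

The usual hypotheses of certification all imply sensitivity bounds. Let $\Lambda^*(b)$ denote the set of Lagrange multipliers.

**Lemma 5** *(i) Suppose that every $b'\in\mathbb B$ at distance less than $\sigma>0$ from $\mathbb B_c$ has a multiplier of norm at most $\Delta$. Then (1) belongs to $\mathcal P(\kappa,1)$ with $\kappa=\max\{1,\,2\Delta\sqrt L/R,\,R\sqrt L/\sigma\}$.*

*(ii) Let $\gamma>0$ and $q\ge2$. Suppose that, for every $b\in\mathbb B_c$, the set $\Lambda^*(b)$ is nonempty and $f^*(b)-d(\lambda;b)\ge\gamma D^q$ whenever $D=\operatorname{dist}(\lambda,\Lambda^*(b))\le1$. Then (1) belongs to $\mathcal P(\kappa,1-2/q)$ for some $\kappa$.*

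*(iii) If $\mathbb X$ is a polyhedron, then (1) belongs to $\mathcal P(\kappa,0)$ with $\kappa=\max\{1,\ell\sqrt L\}$, where $\ell<\infty$ is the Lipschitz constant of $x^*$ on $\mathbb B$.*

*Proof* Adding the optimality conditions of two inner problems gives

$$\|x(\lambda)-x(\lambda')\|_H^2\le\|\lambda-\lambda'\|\,\|Ax(\lambda)-Ax(\lambda')\|, \tag{11}$$

and (i) follows.

For (ii), let $G=\|Ax(\lambda)-b\|$. Concavity gives $\gamma\min\{D,D^q\}\le f^*(b)-d(\lambda;b)\le DG$. If $G<\gamma$, this forces $D\le(G/\gamma)^{1/(q-1)}$. Then (11) yields a Hölder estimate for $x(\lambda)-x^*(b)$ with exponent $q/(2q-2)$. By Lemma 1, every $x^*(b')$ is a limit of points $x(\lambda)$, so the estimate extends to all $b'\in\mathbb B$ near $b$.

Statement (iii) holds because $x^*$ is continuous and piecewise affine, with finitely many pieces (Bemporad et al 2002). □

In cases (i) and (ii), Theorem 1 recovers, up to one logarithmic factor, the dependence on the primal accuracy known for the fast gradient method and its restarted versions. Conversely, those methods cannot exploit a sensitivity bound. We show this on the example (15) of Richter et al (2013),

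$$H=I,\qquad g=(2,-2)^T,\qquad A=[-1\ \ 1],\qquad\mathbb X=[-1,1]^2,\qquad\mathbb B_c=\mathbb B=[-2,2]. \tag{12}$$

**Lemma 6** *For (12), let $\lambda_0=\mu_0=0$ and*

$$\lambda_{i+1}=\mu_i+t_i\nabla d(\mu_i;b),\qquad\mu_{i+1}=\lambda_{i+1}+\beta_i(\lambda_{i+1}-\lambda_i),$$

*with any $t_i\in[0,1/L]$ and $\beta_i\in[0,1]$. For every $k\ge1$ there is $b\in\mathbb B$ such that both $f^*(b)-d(\lambda_k;b)$ and $\|x(\lambda_k)-x^*(b)\|$ are at least $1/(k(k+1))$.*

*Proof* Here $L=2$ and $x^*(b)=(-b/2,b/2)^T$. Put $\tau=2/(k(k+1))$ and $b=2-\tau$. Then $\nabla d\le\tau$ everywhere, so induction gives $\lambda_{i+1}-\lambda_i\le(i+1)\tau/2$. Hence $\lambda_k\le1/2$.

For $\lambda\le1$ we have $x(\lambda)=(-1,1)^T$ and $\nabla d=\tau$. The primal error is therefore $\tau/\sqrt2$, and the dual error is at least $d(1;b)-d(\lambda_k;b)\ge\tau/2$. □

So the order $\eta^{-1/2}$ in the bound of Richter et al is attained on this fixed problem, and restarts do not improve it. The problem belongs to $\mathcal P(1,0)$, and Theorem 1 certifies dual suboptimality $\eta$ on all of $\mathbb B$ in $O(\ln^2(1/\eta))$ iterations.

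### 4.3 Optimality of the Iteration Bound

All instances in this section have

$$x=(y_1,y_2,u)\in\mathbb R^m\times\mathbb R^m\times\mathbb R,\qquad H=I,\qquad Ax=y_1,\qquad\mathbb B_c=\{b\}.$$

Thus $L=1$ and $g=-c$. We write $y=(y_1,y_2)$.

#### 4.3.1 Reduction to an Approximation Problem

Fix a number $k$ of projections and a finite probability space $\Omega$ with positive masses. Let $\mathbb V$ be the orthogonal sum of $2k+2$ copies of $L^2(\Omega)$, numbered from $0$, and let $m=\dim\mathbb V$. Denote by $e_l$ the constant function $1$ in copy $l$. Functions on $\Omega$ act on $\mathbb V$ by multiplication in every copy. Likewise, functions with values in $\mathbb R^{2\times2}$ act on $\mathbb V^2$.

**Lemma 7** *Let $\mathcal T$ be a family of functions $\Omega\to\mathbb R^{2\times2}$, and let $\mathbb Y\subseteq\mathbb V^2\times\mathbb R$ be nonempty, closed and convex. Assume that the projection of any point $(w,u)$ onto $\mathbb Y$ has the form $(Tw,u')$, where $T\in\mathcal T$ may depend on the point. Fix a unit vector $e\in\mathbb R^m$ and a deterministic method, with fixed input data, that makes $k$ projections.*

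*Then there are $T_1,\dots,T_k\in\mathcal T$ and a linear isometry $U:\mathbb R^m\to\mathbb V$ with $Ue=e_0$ such that the following holds. If the method is run on*

$$\mathbb X=\{(y_1,y_2,u)\mid(Uy_1,Uy_2,u)\in\mathbb Y\}$$

*and returns $(y_1,y_2,u)$, then the component $F$ of $Uy_2$ in copy $0$ is a linear combination of products $t_1\cdots t_k$, where each $t_j$ is $1$ or an entry of $T_j$.*

*Proof* We construct $U$ during the run, starting on the span of $e$. Let $\mathcal F_j$ be the span of the products $t_1\cdots t_j$, so that $\mathcal F_0$ consists of the constants and $\mathcal F_{j-1}\subseteq\mathcal F_j$. We maintain the following property: after $j$ projections, every vector in the range of $U$ is supported in copies $0,\dots,2j$ and has its component in copy $0$ in $\mathcal F_j$.

Let $(w_1,w_2,u)$ be query $j$. If $w_1$ is outside the current domain of $U$, map its normalized component orthogonal to that domain to $e_{2j-1}$. Then treat $w_2$ in the same way, using $e_{2j}$. This extends $U$ isometrically.

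Project $(Uw_1,Uw_2,u)$ onto $\mathbb Y$, which defines $T_j$. The two vector parts of the result are supported in copies $0,\dots,2j$, and their components in copy $0$ lie in $\mathcal F_j$. Extend $U$ isometrically by adjoining these two vectors to its range, and answer with their preimages and the scalar part.

Treat the output $y_2$ like a query vector, using $e_{2k+1}$, and complete $U$ arbitrarily. All answers are correct for the resulting set $\mathbb X$. □

Below, the vector parts of $b$ and $c$ are multiples of $e$, so the input data do not depend on $U$. We may therefore describe each instance directly in $\mathbb V$.

#### 4.3.2 The Hölder Case

*Proof of Theorem 2(a)* Let $\theta=\kappa(6\varepsilon)^{-p}/3$. Choose $\varepsilon_0\le1/100$ so that $\theta\ge2$ whenever $\kappa\ge1$ and $\varepsilon\le\varepsilon_0$. Suppose that $k\ge1$ projections suffice.

*The space.* Let $s_0,\dots,s_k$ be the extremal points of the Chebyshev polynomial of degree $k$, shifted to $[\theta^{-2},1]$. Lagrange interpolation gives nonzero numbers $\ell_i$ with $\pi(0)=\sum_i\ell_i\pi(s_i)$ for all polynomials $\pi$ of degree at most $k$. The $\ell_i$ alternate in sign. Hence $S=\sum_i|\ell_i|$ is the modulus of the shifted Chebyshev polynomial at $0$, and

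$$S\le\Big(\frac{\theta+1}{\theta-1}\Big)^k\le\exp(4k/\theta). \tag{13}$$

Let $\Omega$ consist of the angle $\phi=0$, with mass $4\varepsilon^2$, and the angles $\pm\arcsin\sqrt{s_i}$, each with mass $(1-4\varepsilon^2)|\ell_i|/(2S)$.

*The instance.* Put $b=0$, $c=(0,e_0,0)$, $R=1$ and

$$\mathbb Y=\{(y_1,y_2,0)\mid y_1\cos\phi=y_2\sin\phi,\ \|y\|\le4\varepsilon\}.$$

The solution is $x^*(0)=(0,\chi,0)$, where $\chi$ is the indicator of $\phi=0$ in copy $0$. Note that $\|\chi\|=2\varepsilon$.

An admissible $b'$ vanishes at $\phi=0$. It determines the part of $y$ on $\{\phi\ne0\}$, which has norm at most $\theta\|b'\|$. If $\theta\|b'\|\le2\varepsilon$, the ball constraint is inactive and the remaining part of the solution is still $\chi$. In all cases $\|x^*(b')-x^*(0)\|\le6\varepsilon$. Hence

$$\|x^*(b')-x^*(0)\|\le\min\{3\theta\|b'\|,\,6\varepsilon\}.$$

Condition (2) is thus trivial at levels above $6\varepsilon$. At a level $\varepsilon'\le6\varepsilon$ it holds with $3\theta\le\kappa(\varepsilon')^{-p}$. So the instance belongs to $\mathcal P(\kappa,p)$.

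*The output.* The projection onto $\mathbb Y$ is a projection onto a subspace followed by a scaling. Lemma 7 applies with $\mathcal T$ consisting of the multiples of $(\sin\phi,\cos\phi)^T(\sin\phi,\cos\phi)$. Therefore $F$ is a trigonometric polynomial of degree at most $k$ in $2\phi$. Its even part is a polynomial of degree at most $k$ in $\sin^2\phi$.

A primal $\varepsilon$-solution has $\|F-\chi\|_{L^2}\le\varepsilon$, which forces $F(0)\ge\frac12$. Interpolating the even part gives

$$\frac12\le F(0)\le\frac S{1-4\varepsilon^2}\int_{\{\phi\ne0\}}|F|\le2S\varepsilon .$$

With (13), we obtain $k\ge\frac\theta4\ln\frac1{4\varepsilon}$, which proves the claim. □

#### 4.3.3 The Lipschitz Case

The second logarithm has a different origin. We combine many copies of one problem at different scales and show that each projection is useful at only a few of them.

**Lemma 8** *Let $\theta\ge4$, $P\ge1$, $k\in\mathbb N$ and $M(\sigma)=\sigma/(\sigma^2+\theta^{-2})$. There is a finitely supported probability measure $\nu$ on $[-P,P]$ with the following property. For all $a_1,\dots,a_k\ge1$ and all $F(\sigma)=\pi(\sigma)/\prod_j(\sigma^2+a_j^2)$, where $\pi$ is a real polynomial of degree at most $2k$,*

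$$\int|M+F|\,d\nu\ge\frac1{2P}\exp\Big(-\frac3\theta\sum_{j=1}^k\Big(\frac1{a_j}+\frac1P\Big)\Big).$$

*Proof* Put $a_0=1/\theta$, define $\omega_j>0$ by $\sinh\omega_j=a_j/P$, and let $z_j=\exp(-\omega_j)$. Substitute $\sigma(z)=P(z-z^{-1})/(2\mathrm i)$, which maps the unit circle onto $[-P,P]$. Then

$$\sigma^2+a_j^2=\frac{P^2}{4z_j^2z^2}(z^2-z_j^2)(1-z_j^2z^2).$$

The product

$$B(z)=\prod_{j=1}^k\frac{z^2-z_j^2}{1-z_j^2z^2}$$

has modulus one on the circle. The function $BF$ is analytic on the closed disc, because $z^{2k}\pi(\sigma(z))$ is a polynomial. The only poles of $M$ in the disc are $\pm z_0$, both with residue $\mathrm i/(P(1+z_0^{-2}))$.

Apply the residue theorem to $B(M+F)$. Since $B$ is even and $\omega_0\le\frac14$, the mean of $|M+F|$ over the circle is at least

$$\frac{2|B(z_0)|}{P(1+z_0^{-2})}\ge\frac{3}{4P}|B(z_0)| .$$

Moreover,

$$B(z_0)=\prod_{j=1}^k\frac{\sinh(\omega_j-\omega_0)}{\sinh(\omega_j+\omega_0)}=\prod_{j=1}^k\frac{1-\xi_j}{1+\xi_j},\qquad\xi_j=\frac{\tanh\omega_0}{\tanh\omega_j}\le\frac1\theta\Big(\frac1{a_j}+\frac1P\Big)\le\frac12,$$

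and $(1-\xi)/(1+\xi)\ge\exp(-3\xi)$ on $[0,\frac12]$.

It remains to discretize. Every function $M+F$ is a scalar multiple of

$$\frac{\tilde\pi(\sigma)}{(\sigma^2+a_0^2)\prod_j(1+w_j\sigma^2)},$$

where $w_j\in[0,1]$ and $\tilde\pi$ has degree at most $2k+2$ and a coefficient vector of norm one. These functions form a compact subset of $C[-P,P]$ that does not contain zero. So, for a sufficiently fine uniform grid on the circle, the grid mean of the modulus is at least $\frac23$ of the exact mean for all of them. Let $\nu$ be the image under $\sigma$ of the uniform measure on this grid. □

*Proof of Theorem 2(b)* Put $\theta=\kappa/2\ge4$ and $P=\lfloor\ln(1/\varepsilon)/(12\ln\theta)\rfloor\ge1$. Note that $P^2\le\theta^P$. We show that $k$ projections do not suffice if

$$k\le\tfrac1{15}\,\theta P^2\ln\theta. \tag{14}$$

This proves the claim, because $P\ge\ln(1/\varepsilon)/(24\ln\theta)$.

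*The instance.* Let $\Omega$ carry the product of the uniform measure on $l\in\{1,\dots,P\}$ and the measure $\nu$ of Lemma 8. Define

$$G(\sigma)=\begin{bmatrix}\theta&\theta\sigma\\\theta\sigma&\theta\sigma^2+1/\theta\end{bmatrix},\qquad Q(l,\sigma)=\frac{\theta^{-2l}}{P^2}\,G(\sigma).$$

We have $\det G=1$ and $0<\operatorname{tr}G\le3\theta P^2$. Thus

$$0\prec Q\preceq I,\qquad Q_{22}\ge\theta^{-3P-1},\qquad Q_{21}/Q_{22}=M,\qquad|M|\le\theta/2 .$$

With $W=\theta^{5P+4}$, let

$$\mathbb Y=\{(y,u)\mid\|y\|_Q\le u\},\qquad b=e_0,\qquad c=(0,0,-W),\qquad R=\tfrac43W .$$

*Sensitivity.* For any $b'\in\mathbb V$, the solution $(y',u')$ satisfies $u'=\|y'\|_Q$. Stationarity in $y_2$ gives

$$y_2'=-M_{\tau'}b',\qquad M_\tau=\frac{Q_{21}}{Q_{22}+\tau},\qquad\tau'=\frac{u'}{u'+W} .$$

This also holds for $b'=0$, where the solution is zero. Let $(y,u)$ and $\tau$ belong to $b$. Then $|\tau-\tau'|\le|u-u'|/W\le\|y-y'\|/W$, so pointwise

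$$|M_\tau-M_{\tau'}|\le\frac{|M|}{Q_{22}}|\tau-\tau'|\le\tfrac12\theta^{-2P-2}\|y-y'\|. \tag{15}$$

Since $\|b\|=1$ and $y_2'-y_2=(M_\tau-M_{\tau'})b+M_{\tau'}(b-b')$,

$$\|y-y'\|\le(1+\theta/2)\|b-b'\|+\tfrac14\|y-y'\| .$$

It follows that $\|y-y'\|\le\theta\|b-b'\|$ and $\|x^*(b)-x^*(b')\|\le\kappa\|b-b'\|$.

Taking $b'=0$ gives $\|y\|\le\theta$ and $\|x^*(b)-c\|\le W+\kappa\le R$. So the instance belongs to $\mathcal P(\kappa,0)$. With $b'=0$, inequality (15) also gives

$$\|y_2+Me_0\|\le\tfrac18\theta^{-2P}. \tag{16}$$

*The output.* By the optimality conditions, the projection of $(w,u)$ onto $\mathbb Y$ has vector part $0$ or $(I+tQ)^{-1}w$ for some $t\ge0$. Hence Lemma 7 applies. For $t>0$ and $s_l=t\theta^{-2l}/P^2$,

$$\det(I+s_lG)=s_l\theta(\sigma^2+a_l^2),\qquad a_l^2=1+\theta^{-2}+\frac{s_l+1/s_l}{\theta}.$$

At level $l$, the constant $1$ and all entries of $(I+tQ)^{-1}$ are therefore polynomials of degree at most two divided by $\sigma^2+a_l^2$. If $T_j$ is $0$ or $I$, the same is true with the numbers $a_l$ that belong to $t=1$.

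Write $a_{jl}$ for the numbers that belong to $T_j$. At each level $l$, the function $F$ then has the form required in Lemma 8, with $a_j=a_{jl}$.

*Choice of a level.* The numbers $s_l$ form a geometric progression with ratio $\theta^{-2}$, and

$$\frac1{a_l}\le\min\Big\{1,\sqrt{\theta/\max\{s_l,1/s_l\}}\Big\}.$$

Summing separately over $s_l\ge1$ and $s_l<1$ gives

$$\sum_{l=1}^P\frac1{a_l}\le2\big(1+\theta^{-1/2}+\theta^{-3/2}+\cdots\big)\le4 .$$

Consequently, some level $l$ satisfies $\sum_j(1/a_{jl}+1/P)\le5k/P$. This level has mass $1/P$. By Lemma 8 and (14),

$$\|M+F\|_{L^2(\Omega)}\ge\|M+F\|_{L^1(\Omega)}\ge\frac1{2P^2}\exp\Big(-\frac{15k}{\theta P}\Big)\ge\tfrac12\theta^{-2P}.$$

By (16), the output is at distance at least $\frac38\theta^{-2P}$ from $x^*(b)$. On the other hand,

$$\varepsilon R\le\tfrac43\theta^{-7P+4}\le\tfrac13\theta^{-2P}.$$

The output is therefore not a primal $\varepsilon$-solution. □

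## 5 Discussion

Theorem 1 reduces certification to a sensitivity estimate for the primal solution, but it does not compute that estimate. Lemma 5 lists sufficient conditions. Finding the best constant can be hard: Li et al (2026) prove APX-hardness for the Lipschitz constant of a general multi-parametric quadratic program. In addition, (2) involves all admissible perturbations $b'$, including those outside $\mathbb B_c$. In model predictive control, these correspond to disturbances along the whole horizon. Tractable bounds on the gain from such disturbances to the optimal trajectory would translate directly into iteration bounds.

Two questions about the rates remain. In the Lipschitz case, the bounds of Theorem 2 differ by a factor of order $\ln\kappa$, and we do not know which one is sharp. The converse results also leave open what can be gained by randomization, by a fixed dimension or by an explicit description of $\mathbb X$. For implementation on embedded hardware, the effect of inexact projections on Lemma 3 still has to be quantified.
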